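\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of convergence for stochastic recursive inclusions in two timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ramaswamy and Bhatnagar on two timescale stochastic approximation with set-valued mean fields. One elementary construction serves both timescales. It gives a solution of the limiting differential inclusion through any accumulation point of the iterates, and a second solution that stays in the closure of the past of the first. We apply attraction to the second solution and Lyapunov stability to the first. The proof uses no weak compactness, no chain transitivity and no continuity property of set-valued semiflows. It also dispenses with the upper semi-continuity and the growth bound originally imposed on the attracting sets of the faster timescale.
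\end{abstract}

\section{Introduction}
The o.d.e.\ method of Ljung \cite{Ljung77} describes the long run behavior of a stochastic approximation algorithm through a differential equation; see Bena\"{i}m \cite{Benaim99} and Kushner and Yin \cite{KushnerYin}. Bena\"{i}m, Hofbauer and Sorin \cite{Benaim05} carried the method over to set-valued mean fields and differential inclusions. Algorithms with two timescales were analyzed by Borkar \cite{Borkartt} and, in the set-valued case, by Perkins and Leslie \cite{Perkins}.

\paragraph{}
The algorithm studied here is
\begin{equation}\label{twotimescale}
\begin{aligned}
x_{n+1} &= x_n + a(n)\left[u_n + M^1_{n+1}\right], &\qquad u_n &\in h(x_n,y_n)\subseteq\R^d,\\
y_{n+1} &= y_n + b(n)\left[v_n + M^2_{n+1}\right], &\qquad v_n &\in g(x_n,y_n)\subseteq\R^k,
\end{aligned}
\end{equation}
with $b(n)/a(n)\to0$. Suppose that for each fixed $y$ the inclusion $\dot x\in h(x,y)$ has a stable, globally attracting set $\lambda(y)$. Let $G(y)$ be the closed convex hull of $g(\lambda(y),y)$, and suppose that $\dot y\in G(y)$ has a stable, globally attracting set $A_0$. The main theorem of Ramaswamy and Bhatnagar \cite[Theorem 3]{RB} says that, for bounded iterates, almost surely every accumulation point $(x,y)$ satisfies $y\in A_0$ and $x\in\lambda(y)$.

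\paragraph{}
Their proof goes through seven lemmas and two tracking theorems. It obtains uniform attraction from the upper semi-continuity of the semiflow, and the upper semi-continuity of $G$ from a separation argument. It then uses weak compactness in $L_2$ and the Banach--Saks theorem on each timescale, and matches the two clocks inside the slower analysis. Yaji and Bhatnagar \cite{Yaji}, who also allow Markov noise, simplify the last step by means of measure-valued paths, but need approximation and parametrization theorems for set-valued maps.

The shortest route known to us applies a single timescale theorem twice, first to $(x_n,y_n)$ and then to $y_n$. This plan goes back to \cite{Borkartt,Perkins}. Its recent form for hybrid inclusions, due to Crisafulli and Teel \cite{CT}, is the closest work to ours. Reaching the theorem of \cite{RB} in this way takes three ingredients:
\begin{itemize}
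\item[(a)] the theorem that limit sets are invariant and internally chain transitive (\cite[Theorem 4.3]{Benaim05}, \cite[Theorem 5.1]{GT});
\item[(b)] a proof that the slower mean field is regular enough for (a) to apply (\cite[Lemma 2]{RB}, \cite[Lemma 2]{CT});
\item[(c)] a result that places such sets inside the attracting set, for instance through uniform attraction on compact sets (\cite[Lemma 1]{RB}).
\end{itemize}

\paragraph{}
In this paper we keep the two passes and replace (a)--(c) by two short lemmas, proved from first principles. The saving comes from never studying the set of \emph{all} solutions of an inclusion, whose compactness requires regularity of the mean field. We work only with the limits of translates of one interpolated sample path. These form a compact, translation invariant set by construction. We can therefore take a second limit in this set, backward in time, and this takes the place of chain transitivity and uniform attraction. No regularity of $G$ or $\lambda$ enters, so the theorem holds without the conditions that \cite{RB} places on the map $\lambda$.

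The individual devices are known. Translates in path space appear in \cite{Benaim99,Benaim05,KushnerYin}, and absorbing a convergent noise series into the iterates is a standard trick. Identifying a limit path by averaging slopes in a convex set is the argument of Filippov \cite[\S7]{Filippov}. Stating the hypothesis through accumulation points of (state, slope) pairs follows \cite{GT,CT}; see \cite[Section 3]{DDKL} for a related tracking result. Playing backward limit points against Lyapunov stability is classical for flows \cite{BS}. Our contribution is to combine these devices so that the set-valued theory behind (a)--(c) is no longer needed.

\section{Preliminaries and assumptions}
\subsection{Definitions and notations}\label{definition}
For $A\subseteq\R^m$ we write $d(z,A):=\inf_{p\in A}\lVert z-p\rVert$ and $N^\delta(A):=\{z \mid d(z,A)<\delta\}$. The closure of $A$ is $\overline A$ and its closed convex hull is $\overline{co}(A)$. An \textit{accumulation point} of a sequence is the limit of a subsequence.

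A set-valued map $H$ is \textit{upper semi-continuous} if its graph is closed. It is a \textit{Marchaud map} if, in addition, its values are compact and convex and $\sup_{w\in H(z)}\lVert w\rVert\le K(1+\lVert z\rVert)$ for some constant $K$ and all $z$.

Let $H$ be any map from $\R^m$ to the subsets of $\R^m$. A \textit{solution} of
\begin{equation}\label{di}
\dot z(t)\in H(z(t))
\end{equation}
is a locally absolutely continuous function on $[0,\infty)$ that satisfies (\ref{di}) for almost every $t$. A \textit{complete solution} is such a function on all of $\R$. Let $\Phi_t(p)$ be the set of values at time $t$ of the solutions that start at $p$. A compact set $A$ is
\begin{itemize}
\item \textit{globally attracting} if $\bigcap_{T\ge0}\overline{\bigcup_{t\ge T}\Phi_t(p)}\subseteq A$ for every $p\in\R^m$;
\item \textit{Lyapunov stable} if for each $\epsilon>0$ there is $\delta>0$ such that every solution starting in $N^\delta(A)$ remains in $N^\epsilon(A)$.
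\end{itemize}
From the first property we use only that $A$ contains the limit points, as $t\to\infty$, of each solution. We do not require $A$ to be invariant.

\subsection{Assumptions}\label{assumptions}
We impose the following conditions on (\ref{twotimescale}).
\begin{itemize}
\item[(A1)] Both mean fields, $h$ and $g$, are Marchaud.
\item[(A2)] The step sizes are positive numbers with $\sum_n a(n)=\sum_n b(n)=\infty$, $\sum_n (a(n)^2+b(n)^2)<\infty$ and $b(n)/a(n)\to0$.
\item[(A3)] Let $\mathcal F_n:=\sigma(x_j,y_j,M^1_j,M^2_j : j\le n)$. There is a constant $K$ such that, for $i=1,2$ and $n\ge0$, the variable $M^i_{n+1}$ is square integrable,
\[
E[M^i_{n+1}\mid\mathcal F_n]=0 \quad\text{and}\quad
E[\lVert M^i_{n+1}\rVert^2\mid\mathcal F_n]\le K\left(1+(\lVert x_n\rVert+\lVert y_n\rVert)^2\right).
\]
\item[(A4)] The sequence $(x_n,y_n)$ is almost surely bounded.
\item[(A5)] For every $y\in\R^k$, a compact set $\lambda(y)$ is globally attracting and Lyapunov stable for $\dot x(t)\in h(x(t),y)$.
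\end{itemize}
Put $G(y):=\overline{co}\left(\bigcup_{x\in\lambda(y)}g(x,y)\right)$.
\begin{itemize}
\item[(A6)] A compact set $A_0$ is globally attracting and Lyapunov stable for $\dot y(t)\in G(y(t))$.
\end{itemize}

Two comments relate this list to that of \cite{RB}. First, our (A5) is weaker. In \cite{RB} the map $\lambda$ must also be upper semi-continuous and satisfy $\sup_{x\in\lambda(y)}\lVert x\rVert\le K(1+\lVert y\rVert)$. (The framework of \cite{CT} offers another way around these conditions, since it accepts any compact graph that contains the accumulation points.)

Second, the divergence condition is printed in \cite{RB} as $\sum_n(a(n)+b(n))=\infty$. Divergence of both series is what is meant: it is used there to define the slower interpolation on $[0,\infty)$, and it is written out in Section 4 of that paper. The theorem is false without it. Indeed, take $h=\{-x\}$, $g=\{-y\}$, no noise, $a(n)=1/(n+2)$, $b(n)=a(n)^2$ and $y_0=1$. Then $A_0=\{0\}$, while $y_n=\prod_{i=2}^{n+1}(1-i^{-2})\to1/2$.

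\section{Proof of convergence}\label{convergenceproof}
We rely on three textbook facts. The first is the Arzel\`a--Ascoli theorem. The second is that a Lipschitz function on $\R$ is absolutely continuous and differentiable almost everywhere. The third is that a square integrable martingale $\{S_n\}$ converges almost surely on the event $\sum_n E[\lVert S_{n+1}-S_n\rVert^2\mid\mathcal F_n]<\infty$ (\cite[Section 12.13]{Williams}, applied to each coordinate).

We begin by removing the noise.

\begin{lemma}\label{noise}
Under (A1)--(A4), almost surely $(x_n,y_n,u_n,v_n)$ is bounded and there are sequences $\hat x_n$, $\hat y_n$ with $\hat x_n-x_n\to0$, $\hat y_n-y_n\to0$ and
\[
\hat x_{n+1}=\hat x_n+a(n)u_n,\qquad \hat y_{n+1}=\hat y_n+b(n)v_n .
\]
\end{lemma}
\begin{proof}
Boundedness follows from (A4) and (A1). By (A2)--(A4), the sum $\sum_n a(n)^2E[\lVert M^1_{n+1}\rVert^2\mid\mathcal F_n]$ is almost surely finite. Hence $\sum_n a(n)M^1_{n+1}$ converges almost surely, and likewise $\sum_n b(n)M^2_{n+1}$. Take
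\[
\hat x_n:=x_n+\sum_{i\ge n}a(i)M^1_{i+1},\qquad
\hat y_n:=y_n+\sum_{i\ge n}b(i)M^2_{i+1}. \qedhere
\]
\end{proof}

From now on we fix a sample path on which the conclusion of Lemma~\ref{noise} holds. The next lemma is the main step. It assumes no continuity of $H$.

\begin{lemma}\label{twosolutions}
Let $H$ have closed convex values in $\R^m$, and let
\[
z_{n+1}=z_n+c(n)w_n,\qquad c(n)>0,\quad c(n)\to0,\quad \sum_n c(n)=\infty .
\]
Suppose that $(z_n,w_n)$ is bounded and that each of its accumulation points $(z,w)$ satisfies $w\in H(z)$. Then for every accumulation point $p$ of $z_n$ there are bounded complete solutions $\xi,\eta$ of (\ref{di}) such that $\xi(0)=p$ and
\begin{equation}\label{past}
\eta(\R)\subseteq\overline{\xi((-\infty,0])} .
\end{equation}
\end{lemma}
\begin{proof}
Let $t(n):=\sum_{i<n}c(i)$. Put $\bar z(t):=z_n+(t-t(n))w_n$ on $[t(n),t(n+1)]$, and $\bar z(t):=z_0$ for $t\le0$. This path is bounded, and Lipschitz with some constant $C>0$. Give $C(\R,\R^m)$ the metrizable topology of uniform convergence on bounded intervals, and let
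\[
\mathcal L:=\bigcap_{R\ge0}\overline{\{\bar z(r+\cdot)\mid r\ge R\}}
\]
be the set of limits of $\bar z(r_j+\cdot)$ along sequences $r_j\to\infty$. It is compact by the Arzel\`a--Ascoli theorem, and it contains all translates of its elements. These elements are bounded and Lipschitz.

Choose $n_j\to\infty$ with $z_{n_j}\to p$. Let $\xi\in\mathcal L$ be an accumulation point of the sequence $\bar z(t(n_j)+\cdot)$, and let $\eta\in\mathcal L$ be an accumulation point of the sequence $\xi(\cdot-j)$, $j\ge1$. Then $\xi(0)=p$. Also (\ref{past}) holds, since $\xi(t-j)\in\xi((-\infty,0])$ as soon as $j\ge t$.

We now check that every $\zeta=\lim_j\bar z(r_j+\cdot)$ in $\mathcal L$ solves (\ref{di}). By translation it suffices to show that $\dot\zeta(0)\in H(q)$, where $q:=\zeta(0)$, whenever this derivative exists. Fix $\epsilon>0$ and consider the closed convex set $D:=\{w\mid d(w,H(q))\le\epsilon\}$. There is $\delta>0$ such that
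\begin{equation}\label{slopes}
w_n\in D\quad\text{whenever}\quad n>1/\delta\ \text{ and }\ \lVert z_n-q\rVert<\delta,
\end{equation}
for otherwise $(z_n,w_n)$ would have an accumulation point $(q,w)$ with $w\notin H(q)$. Fix $0<s<\delta/C$. The quotient $(\bar z(r_j+s)-\bar z(r_j))/s$ is a convex combination of those $w_n$ for which $[t(n),t(n+1)]$ meets $[r_j,r_j+s]$. Each such $n$ satisfies
\[
t(n+1)\ge r_j\quad\text{and}\quad \lVert z_n-q\rVert\le Cs+Cc(n)+\lVert\bar z(r_j)-q\rVert .
\]
So for large $j$ they are all covered by (\ref{slopes}), and the quotient lies in $D$. Letting $j\to\infty$ and then $s\downarrow0$ gives $\dot\zeta(0)\in D$. Since $\epsilon$ is arbitrary and $H(q)$ is closed, $\dot\zeta(0)\in H(q)$.
\end{proof}

\begin{lemma}\label{inA}
Let $A$ be globally attracting and Lyapunov stable for (\ref{di}). If $\xi,\eta$ are bounded complete solutions that satisfy (\ref{past}), then $\xi(0)\in A$.
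\end{lemma}
\begin{proof}
The bounded solution $\eta$ has a limit point as $t\to\infty$. This point lies in $A$ by attraction, and in $\overline{\xi((-\infty,0])}$ by (\ref{past}). Hence, for every $\delta>0$, the solution $\xi$ visits $N^\delta(A)$ at some time $t\le0$. By stability, $\xi(0)\in N^\epsilon(A)$ for every $\epsilon>0$. As $A$ is closed, $\xi(0)\in A$.
\end{proof}

\subsection{Convergence in the faster timescale}
\begin{theorem}\label{fastx}
Under (A1)--(A5), almost surely every accumulation point $(x^*,y^*)$ of $(x_n,y_n)$ satisfies $x^*\in\lambda(y^*)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{twosolutions} at $p=(x^*,y^*)$ with $c(n)=a(n)$ and
\[
z_n=(\hat x_n,\hat y_n),\qquad w_n=\Big(u_n,\frac{b(n)}{a(n)}v_n\Big),\qquad H(x,y)=h(x,y)\times\{0\}.
\]
Its hypotheses follow from Lemma~\ref{noise}, the closed graph of $h$, and (A2). Write the resulting solutions as $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2)$. Since $\dot\xi_2=0$, we have $\xi_2\equiv y^*$, and then $\eta_2\equiv y^*$ by (\ref{past}). Thus $\xi_1$ and $\eta_1$ are bounded complete solutions of the same inclusion $\dot x(t)\in h(x(t),y^*)$, and they inherit (\ref{past}). Lemma~\ref{inA} gives $x^*=\xi_1(0)\in\lambda(y^*)$.
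\end{proof}

\subsection{Convergence in the slower timescale}
\begin{theorem}\label{slowy}
Under (A1)--(A6), almost surely every accumulation point of $y_n$ lies in $A_0$.
\end{theorem}
\begin{proof}
Suppose $(\hat y_n,v_n)\to(y,v)$ along a subsequence. Along a further subsequence, $(x_n,y_n)\to(x,y)$ for some $x$. Then $x\in\lambda(y)$ by Theorem~\ref{fastx}, and the closed graph of $g$ gives $v\in g(x,y)\subseteq G(y)$. The values of $G$ are closed and convex by definition. Hence Lemma~\ref{twosolutions} applies with $c(n)=b(n)$, $z_n=\hat y_n$, $w_n=v_n$ and $H=G$. By Lemma~\ref{inA}, every accumulation point of $\hat y_n$, and so of $y_n$, lies in $A_0$.
\end{proof}

\subsection{Main result}\label{mainresult}
\begin{theorem}\label{main}
Under (A1)--(A6), almost surely all accumulation points of $(x_n,y_n)$ belong to
\[
\bigcup_{y\in A_0}\{(x,y)\mid x\in\lambda(y)\}.
\]
\end{theorem}
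\begin{proof}
An accumulation point $(x,y)$ has $x\in\lambda(y)$ by Theorem~\ref{fastx} and $y\in A_0$ by Theorem~\ref{slowy}.
\end{proof}

\paragraph{}
\textit{Remark:} The tracking statements \cite[Theorems 1 and 2]{RB} are also recovered. The proof of Lemma~\ref{twosolutions} shows that every element of $\mathcal L$ solves (\ref{di}), and on both timescales we checked the hypotheses of that lemma without (A6). Replacing $(x_n,y_n)$ by $(\hat x_n,\hat y_n)$ changes the interpolated paths by a term that tends to zero, so it does not change the limits of their translates.

\section{Application: A recursion with no upper semi-continuous choice of $\lambda$}\label{example}
We show by an example that our (A5) is strictly weaker than that of \cite{RB}. Let $d=k=1$ and
\[
h(x,y)=\{-x\min(1,|1-xy|)\},\qquad g(x,y)=\{-(2+\sin x)\,y\}.
\]
These maps are locally Lipschitz and satisfy (A1). For fixed $y$, each solution of $\dot x\in h(x,y)$ moves monotonically toward $0$ and converges to an equilibrium. The equilibria are $0$ and, when $y\ne0$, the point $1/y$. So (A5) holds with $\lambda(0)=\{0\}$ and, for $y\neq0$, with $\lambda(y)$ the segment from $0$ to $1/y$.

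Each point inside this segment lies on a bounded complete solution that tends to $1/y$ as $t\to-\infty$. By Lemma~\ref{inA} with $\eta\equiv1/y$, every admissible choice of $\lambda(y)$ contains the segment. Hence no choice satisfies the growth bound of \cite{RB}. No choice is upper semi-continuous either, since a closed graph would force $\lambda(0)=\R$.

On the other hand, $G(y)\subseteq\{-\theta y\mid 1\le\theta\le3\}$, so the solutions of $\dot y\in G(y)$ satisfy $|y(t)|\le e^{-t}|y(0)|$. Thus (A6) holds with $A_0=\{0\}$. Whenever (A2)--(A4) hold, Theorem~\ref{main} gives $(x_n,y_n)\to(0,0)$ almost surely.

\section{Conclusions}
The convergence theorem of Ramaswamy and Bhatnagar follows from one compactness lemma, used once on each timescale, and from the definitions of attraction and stability. All compactness comes from the sample path, so nothing has to be proved about the semiflows or about the map $G$, and nothing has to be assumed about how $\lambda(y)$ depends on $y$.

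\begin{thebibliography}{99}
\bibitem{Benaim99}
M.~Bena\"{i}m. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{Benaim05}
M.~Bena\"{i}m, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44(1):328--348, 2005.

\bibitem{BS}
N.~P. Bhatia and G.~P. Szeg\H{o}. \emph{Stability Theory of Dynamical Systems}. Springer, 1970.

\bibitem{Borkartt}
V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.}, 29(5):291--294, 1997.

\bibitem{CT}
M.~F. Crisafulli and A.~R. Teel. Two-timescale asymptotic simulations of hybrid inclusions with applications to stochastic hybrid optimization. arXiv:2604.03415, 2026.

\bibitem{DDKL}
D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020. arXiv:1804.07795.

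\bibitem{Filippov}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{GT}
R.~K. Goebel and A.~R. Teel. Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems. arXiv:2604.08807, 2026.

\bibitem{KushnerYin}
H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem{Ljung77}
L.~Ljung. Analysis of recursive stochastic algorithms. \emph{IEEE Trans. Automat. Control}, 22(4):551--575, 1977.

\bibitem{Perkins}
S.~Perkins and D.~S. Leslie. Asynchronous stochastic approximation with differential inclusions. \emph{Stochastic Systems}, 2(2):409--446, 2012.

\bibitem{RB}
A.~Ramaswamy and S.~Bhatnagar. Stochastic recursive inclusion in two timescales with an application to the Lagrangian dual problem. \emph{Stochastics}, 88(8):1173--1187, 2016. Statements and numbering are cited from arXiv:1502.01956.

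\bibitem{Williams}
D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{Yaji}
V.~G. Yaji and S.~Bhatnagar. Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise. \emph{Math. Oper. Res.}, 45(4):1405--1444, 2020.
\end{thebibliography}

\end{document}
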